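# Least Squares versus Quasi-Projection: The Cost of Compact Support at the Critical Sampling Rate

Claude

*Autonomous unpublished manuscript*

We determine how closely a linear representation by compactly supported functions can approach the Karhunen–Loève bound for a stationary signal when no oversampling is allowed. The spectral density is assumed to be continuous, to vanish at infinity, and to cross the cutoff level with nonzero gradient. On the line, if the ideal pass band consists of $m$ intervals and $w$ basis functions overlap on average, the smallest excess least-squares error is $\exp(-2\pi\sqrt{w/m})$, up to a power of $w$. The lower bound covers all systems, shift-invariant or not, and for $m=1$ the rate is attained by the translates of one function. In every dimension, the smallest excess for supports of diameter $N$ is $\exp(-\Theta(\sqrt N))$, even if the pass band does not tile. In contrast, if the spectrum decays no faster than a power, every quasi-projection whose analysis functions are equally local has an excess of at least $c/N^2$. This order is attained when the spectrum is even in each variable. We also show that the faster rates require ill-conditioned bases.

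## 1. INTRODUCTION

A signal is commonly represented by an expansion

$$Qs(x)=\sum_{k\in\mathbb Z}\langle s,\tilde\varphi(\cdot-k)\rangle\,\varphi(x-k), \tag{1}$$

where the generator $\varphi$ has compact support. The least-squares solution takes $\tilde\varphi$ to be the dual of $\varphi$, whose support is usually infinite. Unser [16] showed that the dual can be replaced by a short *quasi-dual* without changing the leading error term for smooth signals as the sampling step tends to zero. The same limit underlies the design of the best generators of a given support [4].

In applications, however, the sampling rate is fixed and the signal has energy on both sides of the Nyquist frequency. The natural reference is then the Karhunen–Loève bound, which is attained by ideal band-limitation [15]. Splines of increasing order converge to this ideal [1], but slowly: the B-spline of length $N$ has a transition band of width about $1/N$, and hence an excess error of order $N^{-2}$. The error of any given shift-invariant scheme can be computed from the formula of Blu and Unser [5]. This leaves two questions. How small can the excess be for a given support? And does a quasi-dual still cost nothing?

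The purpose of this paper is to answer both questions for stationary signals whose spectrum crosses the cutoff level transversally (hypothesis (H) below). We allow arbitrary systems of compactly supported functions with the prescribed number of coefficients per unit volume. The smallest excess error is as follows.

| Scheme | Smallest excess error | Source |
|---|---|---|
| Quasi-projection of size $N$, any dimension | of order $N^{-2}$ | Theorem 1 |
| Least squares on the line, mean overlap $w$, $m$ pass intervals | $w^{O(1)}e^{-2\pi\sqrt{w/m}}$ | Theorems 2, 3 |
| Least squares, supports of diameter $N$, any dimension | $e^{-\Theta(\sqrt N)}$ | Theorems 2, 4 |

In the first line, the lower bound assumes that the spectrum decays no faster than a power, and the upper bound assumes that it is even in each variable. The last line includes the case where the pass band is a disk. There, a single generator on a fixed lattice cannot approach the bound at all, because a disk does not tile the frequency plane.

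Root-exponential rates go back to Newman's work on rational approximation [13], which was sharpened by Ganelius [10] among others. They also occur for the singular values of Hankel matrices [19]. We use these ideas together with the topological argument of Fisher and Micchelli [8]. For a band-limited signal with fixed oversampling, exponential accuracy is well known [2], but that setting has no band edge to resolve.

The closest work that we know of concerns free fermions. Franco-Rubio and Cirac [9] approximate a discrete ideal lowpass projector by projectors of small rank across a cut. They prove that this rank must grow faster than the logarithm of the system size, and give heuristic and numerical evidence for a squared logarithm. Tensor network approximations in higher dimensions are studied in [6, 14]. To our knowledge, neither the sharp exponent on the line nor the construction of local bases in several dimensions has appeared before.

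The paper is organized as follows. Section 2 defines the model and gives an error formula. Section 3 treats quasi-projections and stable bases. Section 4 proves the lower bounds for least squares, and Sections 5 and 6 give the matching constructions. Two estimates on Blaschke products are proved in the Appendix.

## 2. PRELIMINARIES: SIGNAL MODEL AND ERROR MEASURE

### 2.1. Signal Model

We write $e_\omega(x)=e^{i\omega\cdot x}$ and $\hat f(\omega)=\int f\,\overline{e_\omega}$. Functions may be complex-valued. Let $s$ be a centered stationary signal on $\mathbb R^d$ with spectral density $S\ge0$:

$$\mathbb E\,s(x)\overline{s(y)}=(2\pi)^{-d}\int S(\omega)\,e_\omega(x-y)\,d\omega .$$

We fix a level $\mu>0$ and assume the following throughout.

**(H)** *$S$ is continuous and integrable, and tends to zero at infinity. The set $\Omega=\{S>\mu\}$ is nonempty. In a neighborhood of $\{S=\mu\}$, $S$ is $C^1$ with nonzero gradient.*

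The sampling rate and the Karhunen–Loève bound associated with the pass band $\Omega$ are

$$\rho=(2\pi)^{-d}|\Omega|,\qquad D_0=(2\pi)^{-d}\int_{\Omega^c}S .$$

When $d=1$, $\Omega$ is a union of $m$ intervals with $2m$ distinct endpoints. The letters $c$ and $C$ denote positive constants that may depend on $S$, $\mu$ and $d$.

By (H), $\partial\Omega$ is a compact $C^1$ hypersurface, and

$$|S(\omega)-\mu|\asymp\min\{1,\operatorname{dist}(\omega,\partial\Omega)\},\qquad |\{\operatorname{dist}(\cdot,\partial\Omega)\le t\}|\le Ct\quad(t\le1). \tag{2}$$

Write $\omega=(\omega_1,\nu)$, and apply the implicit function theorem at a point of $\overline\Omega$ where $\omega_1$ is largest. This gives a closed cube $Z\subset\mathbb R^{d-1}$, a continuous function $e$ on $Z$, and $r_0>0$ such that, for $\nu\in Z$ and $|t|<r_0$,

$$(e(\nu)+t,\nu)\in\Omega\iff t<0,\qquad |S(e(\nu)+t,\nu)-\mu|\ge c|t|. \tag{3}$$

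For $d=1$, $Z$ is a single point of measure one.

### 2.2. Local Systems

Let $\Phi=\{\varphi_i\}$ be a family of compactly supported $L_2$-functions, and let $K_i$ be the convex hull of the support of $\varphi_i$. Let $B=B_T=[-T/2,T/2]^d$, and let $n(T)$ be the number of sets $K_i$ that meet $B$. We call $\Phi$ *admissible* if

$$\limsup_{T\to\infty}\,n(T)/T^d\le\rho .$$

No invariance or stability is required. The system has *size $N$* if all $K_i$ have diameter at most $N$. For $d=1$, its *mean overlap* is

$$\limsup_{T\to\infty}\frac1T\int_B\#\{i:x\in K_i\}\,dx .$$

This bounds the average number of terms needed to evaluate an expansion at a point.

Let $V_T$ be the span of the restrictions of the $\varphi_i$ to $B$, extended by zero, and let $P$ be the orthogonal projector onto $V_T$. The *excess error* of least squares is

$$\Delta(\Phi)=\limsup_{T\to\infty}T^{-d}\,\mathbb E\|s-Ps\|^2_{L_2(B)}-D_0 . \tag{4}$$

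A *quasi-projection of size $N$* is an operator $Qs=\sum_i\langle s,\tilde\varphi_i\rangle\varphi_i$, where $\Phi$ is admissible, $\tilde\varphi_i\in L_2$, and $\operatorname{supp}\varphi_i\cup\operatorname{supp}\tilde\varphi_i$ has diameter at most $N$. We impose no moment conditions, so that every finite filter design is included. Its excess $\Delta(Q)$ is defined by (4) with $Q$ in place of $P$.

### 2.3. An Error Formula

PROPOSITION 1. *Let $p(\omega)=T^{-d}\|Pe_\omega\|^2$. Then $0\le p\le1$, and*

$$T^{-d}\,\mathbb E\|s-Ps\|^2_{L_2(B)}-D_0=\eta_T+\mu\Big(\rho-\frac{\dim V_T}{T^d}\Big), \tag{5}$$

*where $\eta_T=(2\pi)^{-d}\int|S-\mu|\,|1_\Omega-p|$.*

*Proof.* Since $\|e_\omega-Pe_\omega\|_{L_2(B)}^2=T^d(1-p(\omega))$, the left side of (5) equals $(2\pi)^{-d}\int S(1_\Omega-p)$. Parseval's relation gives $(2\pi)^{-d}\int p=T^{-d}\dim V_T$. It remains to write $S=(S-\mu)+\mu$ and to note that $(S-\mu)(1_\Omega-p)\ge0$. ■

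In particular, $\Delta(\Phi)\ge\limsup\eta_T\ge0$ for every admissible system.

## 3. QUASI-PROJECTIONS AND STABLE BASES

We first show that local analysis functions cannot produce a sharp band edge.

THEOREM 1. *Assume* (H), *and let $N\ge1$.*

(i) *If $S(\omega)\ge c(1+|\omega|)^{-\alpha}$ for some $\alpha$, then every quasi-projection of size $N$ satisfies $\Delta(Q)\ge cN^{-2}$.*

(ii) *If $S$ is even in each variable, then some quasi-projection of size $N$ satisfies $\Delta(Q)\le CN^{-2}$.*

*Proof.* It suffices to consider large $N$.

(i) The function $q(\omega)=T^{-d}\int_B(Qe_\omega)\overline{e_\omega}$ is the Fourier transform of an integrable function supported in $|x|\le N$. On $B$, we have $Qe_\omega\in V_T$ and $|p-q|^2\le T^{-d}\|Pe_\omega-Qe_\omega\|_{L_2(B)}^2$. By Pythagoras' theorem and (5), the quantity

$$\varepsilon_T=\eta_T+(2\pi)^{-d}\int S\,|p-q|^2$$

therefore satisfies $\limsup\varepsilon_T\le\Delta(Q)$.

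Choose an odd Schwartz function $\psi$ with $\int_0^\infty\psi=1$ whose Fourier transform vanishes on $[-1,1]$. Put $\psi_N(\omega)=1_Z(\nu)\,\psi(N(\omega_1-e(\nu)))$. Then

$$0=\int q\psi_N=\int1_\Omega\psi_N+\int(p-1_\Omega)\psi_N+\int(q-p)\psi_N .$$

By (3), the first term is $-|Z|/N+O(N^{-2})$. Since $|\psi(Nt)|\le CN|t|$, the modulus of the second is at most $CN\varepsilon_T+CN^{-2}$. The lower bound on $S$ gives $\int|\psi_N|^2/S\le C/N$, so the modulus of the third is at most $C(\varepsilon_T/N)^{1/2}$. Hence $\varepsilon_T\ge cN^{-2}$.

(ii) Choose $\ell\asymp N$ such that $2\ell\sqrt d\le N$ and $\rho\ell^d$ is an integer. We use the tensor product local cosine basis [7] with block length $\ell$ and a $C^\infty$ window. This orthonormal basis consists of the $\ell\mathbb Z^d$-translates of functions $\psi_k$, $k\in\mathbb N_0^d$, supported in a cube of side $2\ell$. For every $K$, they satisfy

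$$\ell^{-d}|\hat\psi_k(\omega)|^2\le C_K(1+\ell|\omega^+-\omega_k|)^{-K},\qquad \sum_k\ell^{-d}|\hat\psi_k|^2=1,$$

where $\omega_k=\pi(k+\tfrac12)/\ell$ and $\omega^+=(|\omega_1|,\dots,|\omega_d|)$.

The cubes of side $\pi/\ell$ centered at the $\omega_k$ tile the positive orthant, in which $\Omega$ has volume $\pi^d\rho$. We can therefore keep exactly $\rho\ell^d$ indices, including all those whose cube lies in $\Omega$ and none whose cube misses $\Omega$. Let $Q$ be the corresponding orthogonal projector, and let $p_\infty=\sum_{\rm kept}\ell^{-d}|\hat\psi_k|^2$. As in Proposition 1,

$$\Delta(Q)=(2\pi)^{-d}\int|S-\mu|\,|1_\Omega-p_\infty| .$$

Since $|1_\Omega-p_\infty|\le C(1+\ell\operatorname{dist}(\cdot,\partial\Omega))^{-d-3}$, the result follows from (2). ■

A lower bound on $S$ is natural in (i), since a band-limited signal is determined by its restriction to any ball. The next result shows that the same barrier applies to exact least squares if the basis is well conditioned.

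PROPOSITION 2. *Let $\Phi$ be admissible and of size $N\ge1$, and suppose that $A_1\|a\|^2\le\|\sum a_i\varphi_i\|^2\le A_2\|a\|^2$ for all finite sequences $a$, with $A_1>0$. Then $\Delta(\Phi)\ge c\,(A_1/A_2)N^{-2}$.*

*Proof.* Define $P'$ and $p'$ in the same way as $P$ and $p$, using only the $\varphi_i$ supported in $B$. We have $p'\le p$ and $\int(p-p')\le C(n(T)-n(T-2N))/T^d$. This tends to zero along a sequence of values of $T$, because $n(T)=O(T^d)$.

Group the terms of $f=\sum a_i\varphi_i\in\operatorname{ran}P'$ into partial sums $f_l$ supported in the slabs $lN\le x_1\le(l+2)N$. Then

$$\|(I-P')x_1f\|^2\le\Big\|\sum_l(x_1-lN)f_l\Big\|^2\le8N^2(A_2/A_1)\|f\|^2 .$$

Consequently, $|\partial_1p'|\le\|x_1P'-P'x_1\|\le N\sqrt{8A_2/A_1}$. On each line in (3), we thus have $|1_\Omega-p'|\ge1/4$ on an interval of length $cN^{-1}\sqrt{A_1/A_2}$ adjacent to the edge. The result follows from (3) and (5). ■

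## 4. LOWER BOUNDS FOR LEAST SQUARES

Without a stability assumption, $P$ need not be local. It still has small rank across every cut, and this is the only property that we use. The ideal projector has infinite rank across a cut, which we quantify as follows. We write $\Pi_E$ for the Fourier multiplier with symbol $1_E$.

PROPOSITION 3. *Fix $J\ge1$ and $r_0,c_0>0$. Let $n$ be a sufficiently large integer, and put $\delta=e^{-n}$ and $\gamma(x)=e^{-2\delta x}/(1+x)$. Let $E\subset\mathbb R$ be bounded and measurable. Suppose that the intervals $(e_j-r_0,e_j+r_0)$, $1\le j\le J$, are disjoint and that each meets $E$ in exactly one of its halves. Let $W\ge\delta$ be a bounded measurable function with $W\ge\delta+c_0|\omega-e_j|$ on the $j$th interval. Equip $L_2(-\infty,0)$ with the norm*

$$\|u\|_*^2=\frac1{2\pi}\int\frac{|\hat u|^2}{W}.$$

*Then the map $u\mapsto\Pi_Eu$, from this space to $L_2((0,\infty),\gamma\,dx)$, has at least $n+1$ singular values that are not smaller than*

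$$\sigma_n=c\,n^{-2}\exp\big(-\pi\sqrt{2n/J}\big). \tag{6}$$

*The constant $c$ and the threshold for $n$ depend only on $J$, $r_0$ and $c_0$.*

The proof is given in the Appendix.

THEOREM 2. *Assume* (H), *and let $\Phi$ be admissible.*

(i) *If $d=1$ and the mean overlap is at most an integer $w\ge1$, then*

$$\Delta(\Phi)\ge c\,w^{-5}\exp\big(-2\pi\sqrt{w/m}\big).$$

(ii) *If $d\ge1$ and $\Phi$ has size $N\ge1$, then $\Delta(\Phi)\ge c\exp(-C\sqrt N)$.*

*Proof.* We may assume that $w$ and $N$ are large. For $|t|<T/2$, let $r(t)$ be the number of sets $K_i$ that meet both $B$ and the hyperplane $x_1=t$. The remaining functions span a subspace $V_-\oplus V_+$ of $V_T$ of codimension at most $r(t)$, whose two summands are supported on opposite sides of the hyperplane. Therefore

$$\operatorname{rank}\big(1_{x_1>t}\,P\,1_{x_1<t}\big)\le r(t). \tag{7}$$

Fix a large $n$, take $\delta$ and $\gamma$ as in Proposition 3, and put $W=|S-\mu|+\delta$. Let $B'=[-T/2,T/2]^{d-1}$. For each $\theta\in[0,2\pi/T)^{d-1}$, the exponentials with frequencies $\nu\in\theta+(2\pi/T)\mathbb Z^{d-1}$ form an orthogonal basis of $L_2(B')$. Using this basis, we define multipliers $\Pi$ and $W^{1/2}$ on $L_2(\mathbb R\times B')$, with symbols $1_\Omega(\omega_1,\nu)$ and $W(\omega_1,\nu)^{1/2}$. For $d=1$, there is no transverse variable. Set

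$$X_t=1_{x_1>t}\,\gamma(x_1-t)^{1/2}\,(P-\Pi)\,W^{1/2}.$$

We estimate the Hilbert–Schmidt norm of $X_t$ in two ways. First, the average of $\|X_t\|_{\rm HS}^2$ over $\theta$ is

$$(2\pi)^{-d}\int W(\omega)\int_{(t,\infty)\times B'}\gamma(x_1-t)\,|Pe_\omega-1_\Omega(\omega)e_\omega|^2\,dx\,d\omega .$$

The integral of $|Pe_\omega-1_\Omega(\omega)e_\omega|^2$ over $B$ is $T^d|1_\Omega-p|(\omega)$. Outside $B$, this function equals $1_\Omega(\omega)$. Moreover, $\int_0^\infty\gamma\le Cn$, $\int_0^\infty x\gamma<\infty$, and $\int|1_\Omega-p|\le C$ for large $T$. Averaging over $t$ as well, we obtain

$$\operatorname{avg}_{t,\theta}\|X_t\|^2_{\rm HS}\le T^{d-1}\big(Cn(\eta_T+\delta)+o(1)\big)\qquad(T\to\infty). \tag{8}$$

Second, restrict $X_t$ to the inputs $W^{-1/2}u$ with $u$ supported in $x_1<t$. By (7), the contribution of $P$ has rank at most $r(t)$. The contribution of $\Pi$ is an orthogonal sum over $\nu$. Let $M$ be the number of frequencies $\nu$ that lie in $Z$. For each of them, Proposition 3 applies to the corresponding slice of $\Omega$, with uniform constants. The contribution of $\Pi$ thus has at least $M(n+1)$ singular values not smaller than $\sigma_n$. The Eckart–Young theorem gives

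$$\|X_t\|^2_{\rm HS}\ge\big(M(n+1)-r(t)\big)\,\sigma_n^2 . \tag{9}$$

In case (i), we have $M=1$, and we take $n=w$ and use all $J=2m$ endpoints. The average of $r(t)$ is at most $w+o(1)$.

In case (ii), we take $J=1$ and use (3). For large $T$, we have $M\ge cT^{d-1}$, and the average of $r(t)$ is at most $Nn(T)/T\le2\rho NT^{d-1}$. We take $n=\lceil CN\rceil$ with $C$ large.

In both cases, the average of the right side of (9) is at least $(1-o(1))T^{d-1}\sigma_n^2$. Comparison with (8) yields $\Delta(\Phi)\ge c\sigma_n^2/n-e^{-n}$, and both claims follow from (6). ■

## 5. OPTIMAL GENERATORS ON THE LINE

We now show that the exponent in Theorem 2(i) is exact. The basis functions are splines associated with a rational transfer function, of the type considered in [17], with poles and zeros clustered at the band edges. We need the following form of the Newman–Ganelius estimate [10, 13]. A short proof is included in the Appendix.

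LEMMA 1. *For $n\ge2$, there are $\xi_1,\dots,\xi_n>0$ such that $b(x)=\prod_k(x-\xi_k)/(x+\xi_k)$ satisfies*

$$\sqrt x\,|b(x)|\le\kappa:=Cn^{5/4}e^{-\pi\sqrt{n/2}}\qquad(0\le x\le1).$$

THEOREM 3. *Assume* (H) *with $d=1$. For every sufficiently large integer $w$, there is an admissible system such that almost every point lies in at most $w$ of the intervals $K_i$, and*

$$\Delta(\Phi)\le C\,w^6\exp\big(-2\pi\sqrt{w/m}\big).$$

*If $m=1$, the system consists of the translates $\varphi(\cdot-k/\rho)$ of one function supported in an interval of length $w/\rho$.*

The proof occupies the next two subsections.

### 5.1. Construction of the Basis Functions

Rescale so that the convex hull of $\Omega$ has length $2\pi$. Kozma and Nitzan [11] proved that a finite union of intervals contained in an interval of length $2\pi$ has a Riesz basis of exponentials with integer frequencies. Hence there is a set $\Lambda=\{\dots<\lambda_k<\lambda_{k+1}<\dots\}\subset\mathbb Z$ such that $\{e^{-i\lambda\omega}\}_{\lambda\in\Lambda}$ is a Riesz basis of $L_2(\Omega)$. By Landau's theorem [12], $\Lambda$ has uniform density $\rho$. For $m=1$, we take $\Lambda=\mathbb Z$.

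Let $e_1,\dots,e_{2m}$ be the endpoints of $\Omega$, and put

$$y(\omega)=-c\,(1+\omega^2)^{-m}\prod_j(\omega-e_j),$$

where $c$ is so small that $|y|\le1$. Then $\{y>0\}=\Omega$ and $|y|\asymp|S-\mu|$. Take $n=\lfloor(w-1)/(2m)\rfloor$ in Lemma 1, and define

$$R(\omega)=\frac1{(\omega+i)\,b(y(\omega))}.$$

We have $|b(-x)|=1/|b(x)|$, and $|b(x)|^2\le\min(1,\kappa^2/x)$ on $(0,1]$. Therefore

$$|R|^{-2}\le\frac{C\kappa^2}{|y|+\kappa^2}\ \text{ on }\Omega,\qquad(1+\omega^2)|R|^2\le\frac{C\kappa^2}{|y|+\kappa^2}\ \text{ on }\Omega^c. \tag{10}$$

After clearing fractions, $R$ has a denominator of degree $r=2mn+1\le w$ with no zeros on $\mathbb R\setminus\Omega$. Its numerator has smaller degree and no zeros on $\overline\Omega$. A sufficiently small displacement of the zeros $z_1,\dots,z_r$ of the denominator thus preserves (10), with $2C$ in place of $C$. We choose them to be distinct and nonreal, and such that

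$$\det\big(e^{-iz_l\lambda_{k+j}}\big)_{l,j=1}^r\ne0\qquad\text{for all }k. \tag{11}$$

This is possible because each of these countably many determinants is a nonzero entire function of $(z_1,\dots,z_r)$.

Let $\hat g=R$. For $x>0$, $g(x)$ is a combination of the $e^{iz_lx}$ with $\operatorname{Im}z_l>0$. For $x<0$, it is a combination of those with $\operatorname{Im}z_l<0$. We call the $r$ numbers $\sum_\lambda a_\lambda e^{-iz_l\lambda}$ the *moments* of a finite sequence $a$ on $\Lambda$. By (11), there is a unique sequence $a^k$ supported on $\{\lambda_k,\dots,\lambda_{k+r}\}$ whose first entry is one and whose moments vanish. We set

$$\varphi_k=\sum_\lambda a^k_\lambda\,g(\cdot-\lambda).$$

These functions are linearly independent, and $\varphi_k$ vanishes outside $[\lambda_k,\lambda_{k+r}]$. The system is therefore admissible, has the required overlap, and satisfies $\dim V_T/T\to\rho$. If $\Lambda=\mathbb Z$, then $\varphi_k=\varphi_0(\cdot-k)$.

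We claim that the restriction to $B$ of each $g(\cdot-\lambda)$, $\lambda\in\Lambda$, belongs to $V_T$. Start from the unit sequence at $\lambda$. By (11), we can add a sequence on $r$ consecutive nodes to the left of $B$ that cancels the moments with $\operatorname{Im}z_l<0$ and leaves the others unchanged. This does not alter the associated function on $B$. We cancel the remaining moments in the same way on the right. Finally, every finite sequence with vanishing moments is a combination of the $a^k$, by elimination from the left and (11). This proves the claim.

### 5.2. Error Analysis

Let $W=|S-\mu|$. From (10), we obtain

$$\sup_\Omega W|R|^{-2}+\sup_{\Omega^c}(1+\omega^2)W|R|^2\le C\kappa^2,\qquad\int_\Omega|R|^{-2}+\int_{\Omega^c}|R|^2\le C\kappa^2\log\frac1\kappa . \tag{12}$$

We estimate the two parts of $\eta_T$ separately.

*In-band error.* Given $h\in L_2$, let $\hat f=1_\Omega W^{1/2}\hat h$, and expand $\hat f/R=\sum a_\lambda e^{-i\lambda\omega}$ on $\Omega$. By (12), $\|a\|\le C\kappa\|h\|$. With $\hat g_{\rm out}=R\,1_{\Omega^c}$, we have

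$$\sum a_\lambda g(\cdot-\lambda)=f+\sum a_\lambda g_{\rm out}(\cdot-\lambda)$$

in $L_2$. The restriction of the left side to $B$ belongs to $V_T$, so that

$$\|(1_B-P)f\|\le\Big\|1_B\sum a_\lambda g_{\rm out}(\cdot-\lambda)\Big\| .$$

Since $\Lambda\subset\mathbb Z$, the map $a\mapsto1_B\sum a_\lambda g_{\rm out}(\cdot-\lambda)$ has squared Hilbert–Schmidt norm at most $(T+1)\|g_{\rm out}\|^2$. Hence

$$\frac T{2\pi}\int_\Omega W(1-p)=\|(1_B-P)\Pi_\Omega W^{1/2}\|_{\rm HS}^2\le C(T+1)\,\kappa^4\log\frac1\kappa . \tag{13}$$

*Out-of-band error.* Let $V'$ be the span of the $\varphi_k$ supported in $B$. Its codimension in $V_T$ is $O(r)$. Each $f\in V'$ has the form $\hat f=R\sum a_\lambda e^{-i\lambda\omega}$. Using (12), the $2\pi$-periodicity of the sum, and the lower Riesz bound, we find

$$\int_{\Omega^c}W|\hat f|^2\le C\kappa^2\|a\|^2\le C\kappa^2\int_\Omega|\hat f|^2|R|^{-2}.$$

We sum over an orthonormal basis of $V'$, for which $\sum|\hat f|^2\le T$ by Bessel's inequality. This gives

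$$\int_{\Omega^c}Wp\le C\kappa^4\log\frac1\kappa+O(r/T). \tag{14}$$

By (5), (13) and (14), $\Delta(\Phi)\le C\kappa^4\log(1/\kappa)\le Cn^6e^{-2\pi\sqrt{2n}}$. Since $2n=w/m+O(1)$, Theorem 3 follows. ■

## 6. LOCAL BASES IN SEVERAL DIMENSIONS

The preceding construction relies on Riesz bases of exponentials and on ordinary differential equations. For a general pass band in $\mathbb R^d$, we need a different method.

THEOREM 4. *Assume* (H), *with $d\ge1$. For every $N\ge1$, there is an admissible system of size $N$ with*

$$\Delta(\Phi)\le C\exp(-c\sqrt N).$$

We first build a space of wave packets that is accurate but far from local. We then show that its synthesis algorithm can be distributed over small cells that exchange few numbers. The following lemma turns this into a local basis.

### 6.1. A Localization Lemma

LEMMA 2. *Consider finitely many cells of a cubic grid, and a finite-dimensional space $E_c$ for each cell $c$. For each face $F$ shared by cells $c$ and $c'$, impose the equation*

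$$R_{c,F}\,v_c=R_{c',F}\,v_{c'},$$

*where both maps are linear with values in $\mathbb C^{r_F}$. Let $\mathcal Z\subset\bigoplus E_c$ be the solution space. Suppose that the $\sum r_F$ scalar equations are independent and that*

$$\dim E_c\ge\sum_{F\subset\partial c}r_F\qquad\text{for every }c. \tag{15}$$

*Then $\mathcal Z$ is a limit of subspaces of the same dimension, each of which has a basis of vectors supported on one cell or on two adjacent cells.*

*Proof.* By (15), an arbitrarily small perturbation makes each map $R_c=(R_{c,F})_F:E_c\to\bigoplus_F\mathbb C^{r_F}$ surjective. Since the equations are independent, the perturbed solution spaces have the same dimension as $\mathcal Z$ and converge to it.

For each face and each coordinate vector of $\mathbb C^{r_F}$, surjectivity gives a solution that is supported on the two adjacent cells, takes this value on $F$, and takes the value zero on all other faces. Together with the kernels of the $R_c$, these solutions span the perturbed space. ■

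### 6.2. Wave Packets at the Critical Rate

Rescale so that $\overline\Omega\subset q_0=[-\pi/4,\pi/4]^d$. For a large integer $n$, put

$$L=L_0n,\qquad a=KnL,\qquad M=4^na .$$

The even integer $L_0$ will be fixed first, and the integer $K$ afterwards. Define

$$B_0=[0,M]^d,\qquad B^+=[-2^na,\,M+2^na]^d .$$

For a cube $q$, we write $\omega_q$ for its center and $2q$ for the closed concentric cube with twice the side. Let $\zeta(\omega)=\prod_i(1+|\omega_i|)^{-2}$.

There are a function $\phi$ supported in $[-L,L]^d$, a trigonometric polynomial $H$ of degree at most $L$ in each variable, and a number $\varepsilon\le Ce^{-cL}$ such that $0\le\hat\phi,H\le1$ and

- $\hat\phi\ge1-\varepsilon$ on $q_0$, and $\hat\phi\le\varepsilon\zeta$ outside $2q_0$;
- $H\ge1-\varepsilon$ on $[-\pi/8,\pi/8]^d$, and $H\le\varepsilon$ on $[-\pi,\pi]^d\setminus q_0$.

To obtain $\hat\phi$, convolve the indicator of $[-3\pi/8,3\pi/8]$ with the probability density proportional to $(\sin\omega/\omega)^L$, and take a tensor product. For $H$, do the same on the circle with $[-3\pi/16,3\pi/16]$ and $\cos^{2L}(\omega/2)$.

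We form a dyadic tree with root $q_0$ at level $0$. A cube $q$ of level $j<n$ is split into its $2^d$ children whenever $2q$ meets $\partial\Omega$. By (2), the tree has at most $C2^{j(d-1)}$ cubes at level $j$. We call a cube of the tree *interior* if $2q\subset\Omega$. The interior cubes cover

$$\Omega_n=\{\omega\in\Omega:\operatorname{dist}(\omega,\partial\Omega)>C2^{-n}\}.$$

Put $\phi_{q_0}=\phi$. For a child $q'$ of a cube $q$ of level $j$, define

$$\hat\phi_{q'}(\omega)=H\big(2^j(\omega-\omega_{q'})\big)\,\hat\phi_q(\omega). \tag{16}$$

The argument of $H$ lies in $[-\pi,\pi]^d$ when $\omega\in2q$. By induction, for $q$ of level $j$,

$$\operatorname{supp}\phi_q\subset[-2^jL,2^jL]^d,\qquad 1-(j+1)\varepsilon\le\hat\phi_q\le1\ \text{ on }q,\qquad 0\le\hat\phi_q\le C\varepsilon\zeta\ \text{ off }2q. \tag{17}$$

An *atom* is a translate $\phi_q(\cdot-2^jk)$, with $q$ interior of level $j$ and $k\in\mathbb Z^d$, whose supporting cube meets $B_0$. For $\omega\in q$, all aliases $\omega+2\pi2^{-j}l$, $l\ne0$, lie outside $2q$. Poisson's formula and (17) therefore give

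$$\Big|e_\omega-2^{jd}\sum_ke_\omega(2^jk)\,\phi_q(\cdot-2^jk)\Big|\le C\varepsilon M^d . \tag{18}$$

When $q$ is interior, only atoms contribute to this sum on $B_0$, and the moduli of their coefficients add up to at most $CM^d$.

The atoms are redundant, so we select a subfamily. Expand each atom in its Fourier series on $B^+$, and delete the frequencies outside $\Omega$. By (17), this changes it by at most $C\varepsilon$ uniformly. By (2), the truncated atoms span a space of dimension at most $(\rho+C2^{-n})M^d$. Among them, choose a basis of maximal volume, indexed by a set $I$. By Cramer's rule, every truncated atom has coefficients of modulus at most one in this basis. Hence every atom is within $C\varepsilon M^d$ of the span $V_0$ of the original atoms indexed by $I$.

Combining this with (18) gives an error of at most $C\varepsilon M^{2d}$. For any fixed $K$ and $L_0$, we have $M\le5^n$ when $n$ is large. We can therefore fix $L_0$, independently of $K$, so that for large $n$

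$$|I|\le(\rho+C2^{-n})M^d,\qquad\inf_{f\in V_0}\sup_{B_0}|e_\omega-f|\le2^{-n}\quad(\omega\in\Omega_n). \tag{19}$$

### 6.3. Distributing the Synthesis Algorithm

Let $f\in V_0$ have coefficients $b_q(k)$, which are zero outside $I$. We call the coefficients indexed by $I$ the *inputs*. By (16), $f=\sum_ku_{q_0}(k)\phi(\cdot-k)$, where

$$u_q(k)=b_q(k)+\sum_{q'\text{ child of }q}\ \sum_{k'}h_{q'}(k-2k')\,u_{q'}(k') \tag{20}$$

and the filters $h_{q'}$ are supported in $[-L,L]^d$.

We regard (20) as a network. For $q$ of level $j$ and $z\in\mathbb Z^d$, the *node* $(q,z)$ holds the $L^d$ numbers $u_q(k)$ with $k\in Lz+[0,L)^d$. Its *box* is $\ell_j(z+[0,1)^d)$, where $\ell_j=2^jL$. We keep only the nodes whose boxes come within $2\ell_n$ of $B_0$ in the maximum norm, since the others hold zeros. All remaining boxes lie in $B^+$. For each box of side $L$ in $B_0$, we add an output node, which computes $f$ on that box from the neighboring nodes $(q_0,z)$.

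We join two nodes by a *link* when one uses the data of the other. Each link carries $L^d$ numbers. The resulting directed graph is acyclic, and its degree is bounded in terms of $d$ alone. A link into a node of level $j$ joins two boxes of side $\ell_j$ or $2\ell_j$, at distance at most $C\ell_j$. Here the output nodes count as level $0$.

Divide $B^+$ into cells of side $a$. Place each node at an independent, uniformly distributed point of its box. Draw each link as the path that changes the $d$ coordinates one after another. Almost surely, the paths pass from cell to cell only through the interiors of faces. The idea of spreading a multiscale network over a lattice appears in [3], and random routing goes back to [18].

LEMMA 3. *For large $n$, there is a placement in which at most $C_1nLa^{d-1}$ numbers cross each face. The constant $C_1$ does not depend on $K$.*

*Proof.* Fix a face $F$ and a cube $q$ of level $j$. At most $C(1+a/\ell_j)^{d-1}$ links into the nodes of $q$ are close enough to cross $F$. For such a link to cross $F$, the $d-1$ coordinates that stay fixed on the relevant leg must fall in prescribed intervals of length $a$. This has probability at most $\min(1,a/\ell_j)^{d-1}$. The expected number of crossings associated with $q$ is therefore at most $C(a/\ell_j)^{d-1}$. The output nodes are treated in the same way.

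Summing over the $C2^{j(d-1)}$ cubes of each level and over the levels gives an expected total of at most $Cn(a/L)^{d-1}$.

Partition the links into a bounded number of classes so that no two links in a class share a node. Within a class, the crossings are independent. By Chernoff's bound, their number exceeds $t$ with probability at most $2^{-t}$, provided that $t$ is at least six times the mean. Take $t=C'n(a/L)^{d-1}$, with $C'\ge3d$ sufficiently large. The failure probability is then at most $8^{-dn}$ for each face and class. Since there are $O(4^{dn})$ faces, some placement succeeds for all of them. Multiplication by $L^d$ gives the result. ■

### 6.4. Proof of Theorem 4

Fix such a placement. For a cell $c$, let $E_c$ have as free coordinates the inputs of the nodes placed in $c$, together with the numbers carried into $c$ by links. These coordinates determine linearly the data of all nodes in $c$ and the numbers leaving $c$. If $c\subset B_0$, they also determine $f$ on $c$, because $a$ is a multiple of $L$.

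On each face, we require that the numbers leaving one cell equal those entering the next. Since the network is acyclic, the solutions correspond one-to-one to the inputs. There are $|I|+\sum r_F$ unknowns, and the solution space has dimension $|I|$. The equations are therefore independent.

We next verify (15). Let $c\subset B_0$. The exponentials with frequencies in $(2\pi/a)\mathbb Z^d$ are orthogonal on $c$. At least $2c_1a^d$ of these frequencies lie in a fixed ball contained in $\Omega_n$, where $c_1>0$ is independent of $K$. By (19), the projection onto $V_0|_c$ retains at least half of the energy of each of these exponentials. Taking the trace of this projection gives

$$\dim E_c\ge\dim V_0|_c\ge c_1a^d .$$

We now fix $K\ge2dC_1/c_1$. Since $a=KnL$, Lemma 3 gives (15) for these cells.

For each cell outside $B_0$, we enforce (15) by adding at most $c_1a^d$ coordinates that appear neither in the equations nor in $f$. This increases the dimension of the solution space by at most $c_1|B^+\setminus B_0|\le C2^{-n}M^d$.

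By (19) and (2), the least-squares error of $V_0$ on $B_0$, per unit volume, is at most $D_0+C2^{-n}$. Apply Lemma 2, and map the approximating solution spaces to functions on $B_0$, extended by zero. For each $\omega$, the upper limit of the distances from $e_\omega$ to these function spaces is at most its distance to $V_0|_{B_0}$. By dominated convergence, one of them also has error at most $D_0+C2^{-n}$. It is spanned by at most $(\rho+C2^{-n})M^d$ functions, each supported in two adjacent cells.

We discard $O(2^{-n}M^d)$ of these functions so that at most $\rho M^d$ remain. Removing one dimension increases the total expected error by at most $\|S\|_\infty$, so the error bound keeps the same form. Finally, we repeat the system on all translates of $B_0$ by $M\mathbb Z^d$. The result is admissible, has size $a\sqrt{d+3}\le Cn^2$, and satisfies $\Delta(\Phi)\le C2^{-n}$. Taking $n\asymp\sqrt N$ proves the theorem for large $N$. For bounded $N$, the empty system suffices. ■

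## 7. CONCLUSION

We have determined the cost of compact support at a fixed sampling rate, for spectra that satisfy (H). Compact support of the synthesis functions costs only a root-exponentially small error, and on the line the exponent is exactly $2\pi\sqrt{w/m}$. For spectra that decay no faster than a power, imposing the same locality on the analysis functions raises the cost to at least $c/N^2$. Thus the equivalence between quasi-projection and least squares, which holds for small sampling steps [16], does not extend to the best schemes at a fixed rate.

The following qualifications should be kept in mind.

- The gain is paid for in conditioning. By Proposition 2, a basis of size $N$ with excess $\Delta$ has a ratio of Riesz bounds of at least $c/(N^2\Delta)$.
- Theorem 4 is an existence result. Its basis functions may be discontinuous, and the system has a very long period.
- For $d\ge2$, we have found the order of $\log(1/\Delta)$ but not its constant. We have also left open whether the symmetry assumption in Theorem 1(ii) can be removed.

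## APPENDIX: ESTIMATES FOR BLASCHKE PRODUCTS

Both proofs use the identity

$$\int_0^\infty\log\Big|\frac{\tau+r}{\tau-r}\Big|\frac{d\tau}\tau=\int_{-\infty}^\infty\log\coth\frac{|u|}2\,du=\frac{\pi^2}2\qquad(r>0). \tag{A-1}$$

### A.1. Proof of Proposition 3

The operator is Hilbert–Schmidt, since $E$ is bounded and $\gamma$ is integrable. By the minimax principle, it suffices to find, for any $n$ continuous linear functionals, a nonzero $u$ in their common kernel with $\|\Pi_Eu\|_{L_2(\gamma)}\ge\sigma_n\|u\|_*$.

Put $\tau_0=r_0/3$ and $\tau_1=\tau_0/n$, and define

$$\chi_j(z)=\Big(\frac{i\tau_0}{z-e_j+i\tau_0}\Big)^n,\qquad\chi=\sum_j\chi_j .$$

In the closed upper half-plane, $|\chi_j(z)|\le\min(1,\tau_0/|z-e_j|)^n$. The function $\chi_j$ is positive on the vertical ray above $e_j$. For $0\le\tau\le\tau_1$ and large $n$, both $\chi_j(e_j+i\tau)$ and $|\chi(e_j+i\tau)|$ are at least $1/4$.

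*Choice of $u$.* We follow the method of [8]. Fix $n+1$ distinct points in the upper half-plane. By Pick's theorem, each unit vector $\mathbf a\in\mathbb C^{n+1}$ has a unique interpolant at these points of least $H^\infty$-norm. This interpolant is a positive multiple of a Blaschke product $\beta_{\mathbf a}$ of degree at most $n$. The map $\mathbf a\mapsto\beta_{\mathbf a}$ is odd. By uniqueness and Montel's theorem, it is continuous for locally uniform convergence.

The function $\chi(z)\beta_{\mathbf a}(z+i\delta)$ belongs to $H^2$ of the upper half-plane. It is thus the Fourier transform of some $u_{\mathbf a}\in L_2(-\infty,0)$, which depends continuously on $\mathbf a$ by dominated convergence. By the Borsuk–Ulam theorem, all $n$ functionals vanish at some $u=u_{\mathbf a}$. Write $\beta=\beta_{\mathbf a}$ and $U=\hat u$. Since $|U|\le|\chi|$ on $\mathbb R$,

$$\|u\|_*^2\le C\log(1/\delta)+C9^{-n}/\delta\le Cn . \tag{A-2}$$

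*Choice of an edge.* Consider a factor of $\beta$ whose zero is at distance $r$ from $e_j$. Its modulus at $e_j+i\tau$ is at least $|\tau-r|/(\tau+r)$. Its contribution to

$$I_j=\int_0^{\tau_1}\log\frac1{|\beta(e_j+i\tau)|}\,\frac{d\tau}\tau$$

is therefore at most $\pi^2/2$ by (A-1), and at most $3\tau_1/r_0=1/n$ if $r\ge r_0$. A zero is within distance less than $r_0$ of at most one edge. Hence there is an index $j$ with $I_j\le I:=\pi^2n/(2J)+1$.

Let $A=2\sqrt I$. For large $n$, we have $\tau_1e^{-A}\ge\delta$. Substituting $\tau=\tau_1e^{-t}$ and applying Jensen's inequality on $0\le t\le A$, we get

$$\int_\delta^{\tau_1}|\beta(e_j+i\tau)|^2\,d\tau\ge\tau_1A\exp\Big(-\frac A2-\frac{2I}A\Big)\ge\frac cn\,e^{-\pi\sqrt{2n/J}} . \tag{A-3}$$

*A dual test function.* Let

$$V(z)=\chi_j(z)\,\overline{U(2e_j-\bar z)} .$$

This is a rational function of degree at most $(J+2)n$. In the half-plane $\operatorname{Im}z\ge-\delta$, it is holomorphic and satisfies $|V|\le C|\chi_j|\le C$. Hence $V(z)=\int_0^\infty v(x)e^{izx}dx$, with

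$$\int_0^\infty\frac{|v|^2}\gamma=\frac1{2\pi}\int|V(\omega-i\delta)|^2d\omega+\frac1\pi\iint_{\operatorname{Im}z>-\delta}|V'|^2\le Cn . \tag{A-4}$$

Indeed, the double integral is the area of the image counted with multiplicity, which is at most $\pi\sup|V|^2\cdot\deg V$.

By Parseval's relation, $\int_0^\infty(\Pi_Eu)\,v=(2\pi)^{-1}\int_EUV$. Replacing $E$ by the half-line that agrees with it near $e_j$ changes the last integral by $O(3^{-n})$. Since $UV=O(|z|^{-2})$, we can rotate this half-line onto the vertical ray above $e_j$. On that ray, $UV=\chi_j|U|^2\ge0$. Thus (A-3) gives, for large $n$,

$$\Big|\int_0^\infty(\Pi_Eu)\,v\Big|\ge\frac cn\,e^{-\pi\sqrt{2n/J}} .$$

The Cauchy–Schwarz inequality, (A-2) and (A-4) now yield (6). ■

### A.2. Proof of Lemma 1

Let $\lambda=\pi\sqrt{n/2}$ and $h(u)=2\pi^{-2}(\lambda-u/2)$, so that $\int_0^{2\lambda}h=n$. Define $u_k\in(0,2\lambda]$ by $\int_0^{u_k}h=k$, and put $\xi_k=\lambda e^{-u_k}$. Write $x=\lambda e^{-t}$, where $t\ge\log\lambda$. Then

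$$-\log|b(x)|\ge\sum_kG(t-u_k),\qquad G(u)=\min\Big\{\log\coth\frac{|u|}2,\ \log\lambda\Big\}.$$

The function $G$ is even and has total variation $2\log\lambda$. It is $O(e^{-|u|})$ for $|u|\ge1$, and its integral is $\pi^2/2-O(1/\lambda)$ by (A-1). The counting function of the $u_k$ differs by at most one from the primitive of $h\,1_{[0,2\lambda]}$. Integration by parts therefore gives

$$\sum_kG(t-u_k)\ge\int_0^{2\lambda}G(t-u)h(u)\,du-2\log\lambda .$$

We extend the integral to the whole line. The part over $u>2\lambda$ is negative, and the part over $u<0$ is at most $C\lambda e^{-t}\le C$. Since $h$ is affine and $G$ is even, the full integral equals $h(t)\int G$. For $t\le2\lambda$, we obtain

$$-\log|b(x)|\ge\lambda-t/2-2\log\lambda-C .$$

This also holds for $t>2\lambda$, because $|b(x)|\le1$. Hence $\sqrt x\,|b(x)|\le C\lambda^{5/2}e^{-\lambda}$. ■
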